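# Local Polyhedral Approximation: An Approximation Scheme for the Robust Transportation Location Problem with Opening Costs in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-stage robust Transportation Location Problem with opening costs. Facilities are opened and stocked, an adversary picks a demand from a budgeted uncertainty set, and this demand is shipped at minimum cost. Stock has a linear price and no upper bound. For $m$ clients and budget $\Gamma$, polyhedral approximations in the literature guarantee a factor of order $\min(\Gamma,m/\Gamma)$. We give a randomized polynomial-time approximation scheme for transportation costs that form a metric of fixed doubling dimension, for example Euclidean distances in the plane. Demands, prices, opening costs and the budget are arbitrary, and nominal demands and weighted budgets are allowed. The scheme rests on a structural result. At a loss of $1+\varepsilon$, the clients can be partitioned into groups that share no stock, each of which uses only a constant number of facilities. The first-stage solution is thus a sum of solutions computed for small polytopes.

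**Keywords:** Robust Optimization · Two-Stage Robust Optimization · Approximation Scheme · Transportation Location Problem · Doubling Metrics

## 1 Introduction

In the robust Transportation Location Problem (TLP), a planner decides where to open facilities and how much to store in them. An adversary then chooses the demand, and the planner finally solves a transportation problem. With the budgeted uncertainty set of Bertsimas and Sim [6], this is a standard test problem of two-stage robust optimization [1, 12, 23]. It combines two difficulties: the scenario polytope has exponentially many vertices, and the opening decisions are discrete.

Grunau, Niemann and Stiller [13] address the first difficulty by General Polyhedral Approximation (GPA). They solve a separate linear program for each of several polytopes with few vertices and add up the scaled first-stage solutions. For $m$ clients and budget $\Gamma$, their polynomial-time variants have guarantees of order $\min(\Gamma,m/\Gamma)$, which can be as large as $\sqrt m$. Their experiments on Euclidean instances follow these guarantees closely. This raises the question whether adding separate solutions is inherently wasteful, or whether better polytopes make it nearly optimal.

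**Our Results.** We show that in metrics of fixed doubling dimension the right polytopes lose only a factor $1+\varepsilon$, even with opening costs. We also show how to find them, together with the facilities to open, in randomized polynomial time (Theorem 1). We call the method Local Polyhedral Approximation (LPA). As in [13], there is no upper bound on the stock of a facility. We make no assumption on the ratios between demands, prices, opening costs or distances.

Opening costs prevent us from averaging the solutions of several decompositions. A single decomposition must therefore work for all scenarios, and the proof has to overcome three obstacles.

1. One unit of stock can protect different clients in different scenarios, on very different length scales. We prove that the stock can nevertheless be divided among groups in advance.
2. The adversary moves after the decomposition is fixed and can spend the whole budget on clients at its boundaries. It is not enough that few clients are affected. We serve them so that attacking them is essentially no more profitable than attacking the others.
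3. One facility can be needed on many scales, so we cannot pay for it again whenever a boundary passes nearby. We show that it suffices to duplicate the higher-priced of two competing facilities.

**Related Work.** For two-stage robust linear programs with a nonnegative first-stage matrix, affine policies [5] and dominating simplices [4, 21] give $O(\sqrt m)$-approximations. The polylogarithmic guarantees of [9, 10] need a nonnegative recourse matrix, which the TLP does not have. The closest guarantee is due to El Housni, Goyal and Shmoys [11]. They obtain $O(\log\Gamma/\log\log\Gamma)$ for soft-capacitated robust facility location with unit demands in general metrics. Exact methods and conservative formulations, also for models with upper bounds on the stock, are studied in [1, 12, 23]. We are not aware of a published approximation scheme for the robust problem with both opening and storage costs.

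Without uncertainty and storage prices, our problem is uncapacitated facility location. That problem has no approximation scheme in general metrics under standard complexity assumptions [14]. It has one in the Euclidean plane [2], in doubling metrics [7] and in planar graphs [8]. From Cohen-Addad, Feldmann and Saulpic [7] we take the idea of repairing badly cut clients with a constant-factor solution. Assigning one length scale to each client is related to [8]. We also use the radii of Mettu and Plaxton [19] (see also [3]), random hierarchical partitions [17, 20], shifting [15] and filtering [18].

**Notation.** For a vector $b\ge0$ we write $|b|$ for the sum of its entries, $b(X)$ for the sum over $X$, and $b|_X$ for the vector with all entries outside $X$ set to zero. We write $(a)^+=\max\{a,0\}$, and $B(v,\rho)$ is the closed ball of radius $\rho$ around $v$. A *constant* depends only on $\varepsilon$ and the doubling dimension. Terms $O(\varepsilon)$ hide absolute factors only.

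## 2 Local Polyhedral Approximation (LPA)

Facilities $f\in[n]$ and clients $k\in[m]$ are located at points of a finite metric space $(\mathcal M,d)$, possibly several at one point. The space has *doubling dimension* at most $\Delta$ if every ball can be covered by $2^\Delta$ balls of half its radius. For $\lambda\ge1$, a ball of radius $\lambda\rho$ then contains at most $(4\lambda)^\Delta$ points with pairwise distances greater than $\rho$. We call this the *packing bound*.

Facility $f$ has an opening cost $g_f\ge0$ and a price $c_f\ge0$ per unit of stock. Client $k$ has a maximum demand $H_k>0$ and a weight $\omega_k\ge0$. All data are rational. The set of demand scenarios is

$$\mathcal B=\{b\mid 0\le b\le H,\ \omega^Tb\le1\}.$$

The choice $\omega_k=1/(\Gamma H_k)$ gives the usual budget of uncertainty. A client of weight zero models a nominal demand. After lowering $H_k$ if necessary, we have $\omega_kH_k\le1$. We consider the problem

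$$z^*=\min_{x\ge0}\ g(\operatorname{supp}x)+c^Tx+\max_{b\in\mathcal B}Q(x,b),\tag{1}$$

where

$$Q(x,b)=\min\Big\{\sum_{f,k}d_{fk}y_{fk}\ \Big|\ \sum_fy_{fk}=b_k,\ \sum_ky_{fk}\le x_f,\ y\ge0\Big\}.$$

We set $Q(x,b)=\infty$ if $|b|>|x|$. The metric TLP of [13] is the case $g=0$.

**Definition 1 (Local Policy).** *A local policy of width $s$ is a partition of the clients into parts $G$, with a stock vector $x^G\ge0$ for each part that has at most $s$ nonzero entries. With $x=\sum_Gx^G$, its cost is*

$$g(\operatorname{supp}x)+c^Tx+\max_{b\in\mathcal B}\sum_GQ(x^G,b|_G).$$

Each part is served from its own stock only. The cost of a local policy therefore bounds the objective value of $x$ in (1) from above.

**Theorem 1.** *For every fixed $\Delta$ and $\varepsilon>0$ there are a constant $s$ and a randomized polynomial-time algorithm with the following property. Given an instance of (1) of doubling dimension at most $\Delta$, it returns a local policy of width $s$ and an upper bound $\hat z$ on its cost such that $\mathbb E[\hat z]\le(1+\varepsilon)z^*$.*

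Since $\hat z\ge z^*$ always holds, the best of $t$ runs has cost at most $(1+2\varepsilon)z^*$ with probability at least $1-2^{-t}$.

*Remark 1.* Euclidean instances of fixed dimension are covered by approximating the norm with a rational polyhedral norm. Nondecreasing, concave, piecewise linear storage costs are covered by introducing one facility for each linear piece.

The proof occupies the rest of the paper. We assume $\varepsilon\le1/20$ and $1/\varepsilon\in\mathbb N$, and we prove a factor $1+O(\varepsilon)$. We begin with two standard tools.

Regard stock and demand vectors as measures on $\mathcal M$, and let $\Phi$ be the set of nonnegative $1$-Lipschitz functions on $\mathcal M$. Linear programming duality gives

$$Q(x,b)=\sup_{\varphi\in\Phi}\langle\varphi,b-x\rangle.\tag{2}$$

We use (2) also for demands at arbitrary points of $\mathcal M$. The function $Q$ is positively homogeneous and subadditive in the pair $(x,b)$, nonincreasing in $x$, and nondecreasing in $b$. Part (a) below is the usual lattice argument [22].

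**Lemma 1.**

*(a) If $0\le b\le b'$ and $a\ge0$, then $Q(x,b+a)+Q(x,b')\le Q(x,b)+Q(x,b'+a)$. In particular, $Q(x,a)+Q(x,b')\le Q(x,a+b')$.*

*(b) For all $x$ and $\bar b$ there is $x'$ with $0\le x'\le x$ and $|x'|\le|\bar b|$ such that $Q(x',b)=Q(x,b)$ for all $0\le b\le\bar b$.*

*Proof.* For $\varphi,\psi\in\Phi$, the pointwise minimum and maximum lie in $\Phi$, and

$$\langle\varphi,b+a-x\rangle+\langle\psi,b'-x\rangle\le\langle\min(\varphi,\psi),b-x\rangle+\langle\max(\varphi,\psi),b'+a-x\rangle.$$

This proves (a).

For (b), take $x'=x$ if $|x|\le|\bar b|$. Otherwise let $x'$ be the stock used by an optimal plan for $\bar b$. By (2) and by (a) with $a=x-x'$, we get $0\le Q(x',b)-Q(x,b)\le Q(x',\bar b)-Q(x,\bar b)=0$. ∎

**Lemma 2.** *There is a random sequence of partitions of $\mathcal M$ into clusters, one partition for each level $j\in\mathbb Z$ and each refining the next, with the following properties.*

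*(a) A cluster of level $j$ has diameter at most $6\cdot4^j$. The number of such clusters meeting a ball of radius $\lambda4^j$ is bounded in terms of $\lambda$ and $\Delta$.*

*(b) For some $\gamma=\gamma(\Delta)\in(0,1)$ and all $v,i,t$, the ball $B(v,4^i)$ lies in a single cluster of level $i+t$ with probability at least $1-\gamma^t$.*

*Proof.* Let $N_j\subseteq\mathcal M$ be a maximal set with pairwise distances greater than $4^j$. Order each $N_j$ uniformly at random, independently for different $j$. The parent of $u\in N_{j-1}$ is the first point of $N_j$ within distance $2\cdot4^j$ of $u$. On all sufficiently low levels, $N_j=\mathcal M$ and every point is its own parent. A cluster of level $j$ consists of the points with a common ancestor in $N_j$. A point is within $\frac83 4^j$ of this ancestor, so (a) follows from the packing bound.

For $j>i$, the ancestors in $N_{j-1}$ of the points of $B(v,4^i)$ lie within $4^j$ of $v$. Their possible parents lie in $N_j\cap B(v,3\cdot4^j)$, which has at most $12^\Delta$ elements. The point of $N_j$ nearest to $v$ is a possible parent of all of them. If it comes first in this set, the ball lies in one cluster from level $j$ on. These events are independent for $j=i+1,\dots,i+t$, which gives (b). ∎

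We call such a sequence a *hierarchy* and view its clusters as the nodes of a tree. Equal sets on different levels are different nodes.

We order the facilities by price, breaking ties in a fixed way. The words *cheaper* and *cheapest* always refer to this order.

## 3 Turning the Budget of Uncertainty into Radii

We first assign a length scale to each client. Let $\underline z=\max_k\min_f(g_f+H_k(c_f+d_{fk}))$. Scenarios with a single client show $\underline z\le z^*$, and serving every client separately shows $z^*\le m\underline z$. The case $\underline z=0$ is therefore trivial. Otherwise we try $O(\log m)$ common scalings of $g$, $c$ and $d$, and we analyse one for which $1/2\le z^*\le1$.

Let $x^*$ be an optimal solution, $O^*$ its support and $T^*$ its worst-case transportation cost. Let $\rho_f\ge0$ be the smallest solution of

$$\sum_kH_k(\rho_f-d_{fk}-\omega_k)^+=g_f.$$

For a client $k$ and a set $O$ of facilities, put

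$$\mu_k=\min_f(c_f+d_{fk}+\rho_f),\qquad \pi_O(k)=\min_{f\in O}(c_f+d_{fk}).$$

**Lemma 3.** *We have $\mu^Tb\le3$ for all $b\in\mathcal B$. Moreover, there is $O\supseteq O^*$ with $g(O)\le g(O^*)+\varepsilon$ and $\pi_O(k)\le2\mu_k/\varepsilon$ for all $k$.*

*Proof.* Let $y$ be an optimal plan for $(x^*,b)$. Multiply

$$\mu_k\le c_f+2d_{fk}+\omega_k+(\rho_f-d_{fk}-\omega_k)^+$$

by $y_{fk}\le H_k$ and sum. This gives $\mu^Tb\le c^Tx^*+2T^*+1+g(O^*)\le3$.

Start with $O=O^*$ and scan the clients by nondecreasing $\mu_k$. Whenever $\pi_O(k)>(1+1/\varepsilon)\mu_k$, add a facility $f$ attaining $\mu_k$. The resulting set satisfies the bound on $\pi_O$. For an added facility $f$, let $W_f=\{i\in[m]\mid d_{fi}+\omega_i<\rho_f\}$. Then $g_f\le\rho_fH(W_f)$.

These sets are disjoint. Indeed, suppose $f$ is added for $k$, later $f'$ is added for $k'$, and $W_f$ meets $W_{f'}$. Then $c_f+d_{fk'}\le c_f+\rho_f+\rho_{f'}+d_{f'k'}\le2\mu_{k'}$, so nothing would have been added for $k'$.

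If $f$ is added for $k$ and $i\in W_f$, then $d(i,k)\le\mu_k$. Hence

$$\pi_{O^*}(i)>\mu_k/\varepsilon\ge\rho_f/\varepsilon>\omega_i.$$

Let $W$ be the union of the sets $W_f$. Every $b\in\mathcal B$ satisfies $\pi_{O^*}^Tb\le c^Tx^*+T^*\le1$. Thus no multiple of $H|_W$ in $\mathcal B$ has $\omega^Tb=1$, which implies $H|_W\in\mathcal B$. The added opening cost is therefore at most $\varepsilon\,\pi_{O^*}^TH|_W\le\varepsilon$. ∎

The inequality $\max_{b\in\mathcal B}\mu^Tb\le3$ can be checked by linear programming. The algorithm discards every scaling that violates it.

**Definition 2 (Reduced Instance).** *The radius $r_k$ of client $k$ is the smallest integer power of $1+\varepsilon$ that is at least $\omega_k+\varepsilon\mu_k+\varepsilon/(mH_k)$. Among the clients of each radius $\rho$, select a maximal subset with pairwise distances greater than $\varepsilon\rho$. Merge every other client of radius $\rho$ into a selected one within distance $\varepsilon\rho$. Add the maximum demands of merged clients and cap the sum at $1/\rho$. With $H$ and $r$ now referring to the merged clients, put*

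$$\mathcal B_t=\{b\mid0\le b\le H,\ r^Tb\le t\}.$$

*The reduced instance has the scenario set $\mathcal B_1$.*

Every original scenario satisfies $r^Tb\le\sigma:=(1+\varepsilon)(1+4\varepsilon)$. So $b/\sigma$ becomes an element of $\mathcal B_1$ after merging, and merging changes its transportation cost by at most $\varepsilon$. Multiplying all stocks by $\sigma$ therefore turns a local policy of cost $z$ for the reduced instance into one for the original instance, of the same width and of cost at most

$$\sigma(z+\varepsilon).\tag{3}$$

Conversely, every element of $\mathcal B_1$ arises from an original scenario, because $r\ge\omega$. Hence $Q(x^*,b)\le T^*+\varepsilon$ on $\mathcal B_1$.

From now on we work in the reduced instance. Put $K=\varepsilon^{-3}$. We call a stock vector $x$ *tame* if $Q(x,b)\le K\,r^Tb$ for all $b\in\mathcal B_{1+\varepsilon}$.

**Lemma 4.** *The set $O$ of Lemma 3 satisfies $\pi_O(k)\le Kr_k$ for all $k$. There is a tame $\bar x$ supported on $O$ such that $T=\max_{b\in\mathcal B_{1+\varepsilon}}Q(\bar x,b)$ satisfies*

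$$g(O)+c^T\bar x+T\le z^*+8\varepsilon\le2.$$

*Proof.* Since $\mu_k\le r_k/\varepsilon$, we have $\pi_O(k)\le2\varepsilon^{-2}r_k\le Kr_k$.

Let $a$ maximize $Q(x^*,a)-Kr^Ta$ over $\mathcal B_1$. The maximum is nonnegative, so $r^Ta\le2\varepsilon^3$. For each $k$, store $a_k$ units at a facility attaining $\pi_O(k)$. This gives a stock $x^a$ with $c^Tx^a\le4\varepsilon$.

We claim that $Q(x^*+x^a,b)\le Kr^Tb$ on $\mathcal B_1$. If $r^Tb>1/2$, this follows from $Q(x^*,b)\le2$. Otherwise serve $\min(a,b)$ from $x^a$, at cost at most $Kr^T\min(a,b)$. The remainder $b'=(b-a)^+$ satisfies $a+b'\in\mathcal B_1$. Lemma 1(a) and the choice of $a$ give

$$Q(x^*,b')\le Q(x^*,a+b')-Q(x^*,a)\le Kr^Tb'.$$

This proves the claim. By homogeneity, $\bar x=(1+\varepsilon)(x^*+x^a)$ is tame. Moreover, $g(O)+c^T\bar x+T\le(1+\varepsilon)(z^*+6\varepsilon)\le z^*+8\varepsilon$. ∎

Tameness bounds shipping distances on average. With slightly more stock, every single shipment can be made short. Put $R=32K/\varepsilon^2$.

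**Lemma 5.** *Let $x$ be tame and $b\in\mathcal B_{1+\varepsilon}$. Then $b$ can be served from $(1+\varepsilon)x$ at cost at most $(1+\varepsilon)Q(x,b)$, using only pairs with $d_{fk}\le Rr_k$.*

*Proof.* Let $R'=16K/\varepsilon$. We first find a plan $y'$ that uses only pairs with $d_{fk}\le R'r_k$, ignoring its cost. For a set $X$ of clients, let $A=\bigcup_{k\in X}B(k,R'r_k)$. By Hall's theorem it suffices to show $b(X)\le(1+\varepsilon)x(A)$. This is clear if $A=\mathcal M$.

Otherwise put $u(v)=d(v,\mathcal M\setminus A)$, so that $u(k)\ge R'r_k$ for $k\in X$. For $i\in\mathbb Z$, let $\chi_i$ be the piecewise linear hat function with value $1$ at $2^i$ and support $[2^{i-1},2^{i+1}]$. Then $\sum_i\chi_i\circ u$ is the indicator function of $A$, and $2^{i-1}\chi_i\circ u\in\Phi$.

Let $X_i=\{k\in X\mid\chi_i(u(k))>0\}$. Its clients have $r_k\le2^{i+1}/R'$. By (2) and tameness,

$$\langle\chi_i\circ u,\ b|_X-x\rangle\le2^{1-i}K\,r^Tb|_{X_i}\le\frac\varepsilon4\,b(X_i).$$

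Each client lies in at most two sets $X_i$. Summing over $i$ gives $x(A)\ge(1-\varepsilon/2)b(X)$, so $y'$ exists.

Now consider the transportation problem with stock $(1+\varepsilon)x$, restricted to pairs with $d_{fk}\le Rr_k$. By duality, its value is $\psi^Tb-(1+\varepsilon)w^Tx$ for some $w\in\mathbb R^n_+$, where

$$\psi_k=\min\{w_f+d_{fk}\mid d_{fk}\le Rr_k\}.$$

Let $\varphi(v)=\min_f(w_f+d(f,v))$. Then $\varphi\in\Phi$ and $\varphi(f)\le w_f$. We claim that

$$\psi_k\le(1+\varepsilon)\varphi(k)+w_f-\varphi(f)\qquad\text{whenever }d_{fk}\le R'r_k.$$

If $\varphi(k)\le Rr_k$, then $\psi_k=\varphi(k)$ and the claim holds. Otherwise $2d_{fk}\le\varepsilon Rr_k\le\varepsilon\varphi(k)$, and the claim follows from $\psi_k\le w_f+d_{fk}\le w_f-\varphi(f)+\varphi(k)+2d_{fk}$.

Multiplying the claim by $y'_{fk}$ and summing yields

$$\psi^Tb-(1+\varepsilon)w^Tx\le(1+\varepsilon)\langle\varphi,b-x\rangle\le(1+\varepsilon)Q(x,b).\qquad∎$$

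## 4 Splitting the Stock Among Small Polytopes

The *level* of client $k$ is $j_k=\lfloor\log_4r_k\rfloor$. With $\ell_0=\lceil\log_4(4R)\rceil$ we have

$$7\cdot4^{j_k-\ell_0}\le\varepsilon r_k,\qquad Rr_k\le4^{j_k+\ell_0}.\tag{4}$$

Given a hierarchy, the *cells* of $k$ are the clusters of level $j_k-\ell_0$ that meet $B(k,Rr_k)$. They have diameter at most $\varepsilon r_k$.

Each level contains $O(1/\varepsilon)$ different radii, and clients of equal radius are separated by Definition 2. By Lemma 2(a) and the packing bound, there is thus a constant $\kappa$ with two properties:

- every client has at most $\kappa$ cells;
- every point lies in cells of at most $\kappa$ clients of any one level.

**Definition 3 (Groups).** *Let $\ell\ge\ell_0$ be an integer. Draw a hierarchy and, independently, a uniform residue modulo $\ell^2$. The levels with this residue are called marked. For a client $k$, let $J$ be the smallest marked level with $J\ge j_k$. The client is regular if*

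$$J-\ell^2+\ell\le j_k\le J-\ell$$

*and $B(k,Rr_k)$ lies in one cluster $C$ of level $J$. The regular clients with the same $C$ form a group, and $C$ is its home. The clusters of level $J-\ell^2$ inside $C$ are the blocks of the group.*

By (4) and Lemma 2(b), a client is irregular with probability at most

$$\eta(\ell)=2/\ell+\gamma^{\ell-\ell_0}.$$

The numbers of clients and of blocks of a group are bounded in terms of $\varepsilon$, $\Delta$ and $\ell$. Every cell of a regular client is a union of blocks of its group. For a cluster $C$ that contains a facility of $O$, let $o(C)$ be the cheapest such facility.

The next lemma is the main structural step. A group receives whatever stock is left when all smaller-scale clients nearby have full demand. If the adversary cannot afford to activate those clients, the group receives an extra reserve, whose price is negligible compared with their stock.

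**Lemma 6.** *There is a constant $\ell_1\ge\ell_0$ with $\eta(\ell_1)\le1/2$ such that the following holds for all $\ell\ge\ell_1$ and every outcome of Definition 3. For every tame $x$ supported on $O$ there are stocks $x^G$ for the groups such that:*

*(a) $x^G$ is supported on the facilities $o(D)$, where $D$ ranges over the blocks of $G$.*

*(b) For every $b\in\mathcal B_1$ that vanishes on the irregular clients, there is $b^+$ with $b\le b^+\le H$ and $r^Tb^+\le(1+\varepsilon)r^Tb$ such that*

$$\sum_GQ(x^G,b|_G)\le(1+\varepsilon)Q(x,b^+)+\varepsilon\,r^Tb.$$

*(c) $\sum_Gc^Tx^G\le(1+\varepsilon)^2c^Tx$.*

*Proof.* Put $\tilde x=(1+\varepsilon)x$, and ignore blocks and cells that contain no facility of $O$.

Let $G$ be a group whose home has level $J$. If $X$ is a block of $G$ or a cell of one of its clients, let $\mathcal L_G(X)$ be the set of regular clients in $X$ of level less than $J-\ell^2$. This set is a union of groups whose homes lie inside $X$. We give $G$ two kinds of stock:

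- for each block $D$, a *surplus* of $\big(\tilde x(D)-H(\mathcal L_G(D))\big)^+$ units at $o(D)$;
- for each $k\in G$ and each cell $E$ of $k$, a *reserve* of $\frac{\kappa}{\varepsilon r_k}\min\{1,\ r^TH|_{\mathcal L_G(E)}\}$ units at $o(E)$.

Apply Lemma 1(b) with $\bar b=H|_G$ to the sum of these stocks, and call the result $x^G$. Then $|x^G|\le H(G)$. Part (a) holds because cells are unions of blocks.

*Proof of (b).* By Lemma 1(b) we may use the stock before trimming. Call $(k,E)$ *overloaded* if $b_k$ exceeds the reserve of this pair. In that case the minimum defining the reserve is less than $\varepsilon r_kb_k/\kappa<1$, so

$$r^TH|_{\mathcal L_G(E)}<\varepsilon r_kb_k/\kappa.$$

Obtain $b^+$ from $b$ by raising all clients of $\mathcal L_G(E)$ to their maximum demand, for every overloaded pair. Each client has at most $\kappa$ cells, so $r^Tb^+\le(1+\varepsilon)r^Tb$.

Take the plan of Lemma 5 for $b^+$, and scale down its shipments to each client $k$ so that they sum to $b_k$. Consider a shipment to $k\in G$ from a facility in a block $D$ inside a cell $E$ of $k$.

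- If $(k,E)$ is not overloaded, take the shipment from the reserve of $(k,E)$, which is at least $b_k$.
- If $(k,E)$ is overloaded, take it from the surplus of $D$. In the plan for $b^+$, all clients of $\mathcal L_G(D)$ have full demand and are served from within $D$. Hence $G$ draws at most $\tilde x(D)-H(\mathcal L_G(D))$ from $D$ in total, and the surplus suffices.

In both cases the source moves within $E$, so by at most $\varepsilon r_k$. This proves (b).

*Proof of (c).* Split each $x^G$ into a surplus part and a reserve part. Process the groups by increasing level of their homes. Charge each unit of the surplus part at $o(D)$ to a so far uncharged unit of $\tilde x$ in $D$, whose price is at least $c_{o(D)}$. Earlier charges in $D$ come from groups $G'\subseteq\mathcal L_G(D)$ and total at most $\sum_{G'}|x^{G'}|\le H(\mathcal L_G(D))$. So enough uncharged stock is left, and all surplus parts together cost at most $c^T\tilde x$.

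For the reserves, let $G'$ be a group whose home has level $J'$. Some $b\in\mathcal B_1$ supported on $G'$ has $r^Tb=\min\{1,r^TH|_{G'}\}$, and (b) implies $|b|\le|x^{G'}|$. Therefore

$$\min\{1,r^TH|_{G'}\}\le4^{J'-\ell+1}|x^{G'}|.$$

If $G'\subseteq\mathcal L_G(E)$, then $x^{G'}$ is stored at facilities of $O$ in $E$, so $c_{o(E)}|x^{G'}|\le c^Tx^{G'}$. The reserve of $(k,E)$ thus costs at most

$$\frac\kappa\varepsilon\sum_{G'\subseteq\mathcal L_G(E)}4^{J'-\ell+1-j_k}\,c^Tx^{G'}.$$

A fixed $G'$ occurs here for at most $\kappa$ clients of each level, and only for levels $j_k\ge J'+\ell$. With $P=\sum_Gc^Tx^G$, all reserves together cost at most $6\kappa^2\varepsilon^{-1}16^{-\ell}P$. For $\ell_1$ large enough this is at most $\frac{\varepsilon}{1+\varepsilon}P$. Hence $P\le(1+\varepsilon)c^Tx+\frac{\varepsilon}{1+\varepsilon}P$, which is (c). ∎

## 5 Serving the Irregular Clients

Each irregular client will receive its full demand $H_k$ as private stock at a single facility. We first determine a rate $\theta$ at which the adversary can always turn unused budget into cost. Shipping to client $k$ over a distance of $\theta r_k$ then gives the adversary essentially no advantage. For $\alpha\ge0$, define

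$$\operatorname{ex}_\alpha(f,k)=H_k\big(c_f+(d_{fk}-\alpha r_k)^+\big).$$

**Lemma 7.** *There are $\theta\in[0,3]$ and facilities $q_k\in O$ with $d(q_k,k)\le Kr_k$ such that*

$$Q(\bar x,b)+\theta(1+\varepsilon-r^Tb)\le T+\varepsilon\qquad\text{for all }b\in\mathcal B_{1+\varepsilon},\tag{5}$$

*and such that $\sum_k\operatorname{ex}_{\theta+11\varepsilon}(q_k,k)$, summed over all clients, is at most a constant.*

*Proof.* Let $\theta$ be the largest number satisfying (5). It is nonnegative, and $b=0$ shows $\theta\le3$. By continuity and compactness, (5) is tight for some $a\in\mathcal B_{1+\varepsilon}$. Since $Q(\bar x,a)\le T$, we have $1+\varepsilon-r^Ta\ge\varepsilon/3$.

For clients with $a_k>H_k/2$, let $q_k$ attain $\pi_O(k)$. Together they contribute at most $2Kr^Ta\le4K$ to the sum.

Let $X$ be the set of the other clients. If $b\in\mathcal B_{1+\varepsilon}$ is supported on $X$, then $a+\frac\varepsilon6b\in\mathcal B_{1+\varepsilon}$. Lemma 1(a), inequality (5) and tightness at $a$ give $Q(\bar x,\frac\varepsilon6b)\le\theta\,r^T(\frac\varepsilon6b)$. Thus $x'=\frac6\varepsilon\bar x$ satisfies

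$$Q(x',b)\le\theta\,r^Tb.$$

In particular, $x'$ is tame in the instance with client set $X$. Apply Lemma 6 to it with $\ell=\ell_1$ and an auxiliary random grouping. For a regular client $k$ in a group $G$, part (b) gives

$$Q(x^G,H|_{\{k\}})\le\big((1+\varepsilon)^2\theta+\varepsilon\big)r_kH_k\le(\theta+10\varepsilon)r_kH_k.$$

By Markov's inequality, at least $\varepsilon H_k/4$ units of $x^G$ lie within distance $(\theta+11\varepsilon)r_k$ of $k$. Let $q_k$ be the cheapest facility of $O$ within this distance. It exists because $k$ is regular with positive probability, and it does not depend on the grouping. Whenever $k$ is regular, we have $H_kc_{q_k}\le\frac4\varepsilon c^Tx^G$.

For $\ell=\ell_1$ the groups have constant size. By Lemma 6(c), the sum of $H_kc_{q_k}$ over the regular clients is therefore at most a constant. Each client is regular with probability at least $1/2$, so taking expectations bounds the sum over all of $X$. Finally, $\operatorname{ex}_{\theta+11\varepsilon}(q_k,k)=H_kc_{q_k}$ for $k\in X$. ∎

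The algorithm tries all multiples $\alpha$ of $\varepsilon$ in $[0,4]$. We analyse one with $\theta+11\varepsilon\le\alpha\le\theta+12\varepsilon$. The facilities $q_k$ are unknown, but we can compute an assignment of comparable quality.

For this we use a result of Hoffman, Kolen and Sakarovitch [16]. Suppose a $0/1$ matrix $A$ has no zero row and, in the given order of its rows and columns, no submatrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Then for $g\ge0$ the program $\min\{g^T\xi\mid A\xi\ge\mathbf 1,\ \xi\ge0\}$ has an integral optimal solution, which can be found in polynomial time.

**Lemma 8.** *In polynomial time we can compute a set $O'$ of facilities and guides $p_k\in O'$ with $d(p_k,k)\le(K+\varepsilon)r_k$ such that $g(O')+\sum_k\operatorname{ex}_{\alpha+\varepsilon}(p_k,k)$ is at most a constant.*

*Proof.* Using only pairs with $d_{fk}\le Kr_k$, solve

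$$\min\Big\{g^T\xi+\sum_{f,k}\operatorname{ex}_\alpha(f,k)\zeta_{fk}\ \Big|\ \sum_f\zeta_{fk}=1,\ 0\le\zeta_{fk}\le\xi_f,\ \xi\ge0\Big\}.$$

By Lemmas 4 and 7, the optimal value is at most a constant. Let $v_k=\sum_f\operatorname{ex}_\alpha(f,k)\zeta_{fk}$. Call $f$ *good* for $k$ if $\zeta_{fk}>0$ and $\operatorname{ex}_\alpha(f,k)\le2v_k$. The good facilities carry at least half of the assignment of $k$.

Fix an arbitrary hierarchy for this proof. In some cell $E_k$ of $k$, the good facilities carry at least $1/(2\kappa)$. Let $f_k$ be the last good facility of $E_k$ in the price order. Let $A_k$ consist of $f_k$ and all cheaper facilities in $E_k$. Then $2\kappa\xi(A_k)\ge1$.

Order the sets $A_k$ by nondecreasing $j_k$, and order the facilities from last to first in the price order. Suppose that $A_k$ precedes $A_{k'}$, that both contain $f$, and that $f'\in A_k$ is cheaper than $f$. Then $E_k\subseteq E_{k'}$, and hence $f'\in A_{k'}$. So the incidence matrix has no submatrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$.

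We can therefore compute a set $O'$ that meets every $A_k$ and has $g(O')\le2\kappa g^T\xi$. Choose $p_k\in O'\cap A_k$. Then $c_{p_k}\le c_{f_k}$ and $d(p_k,f_k)\le\varepsilon r_k$, which gives $\operatorname{ex}_{\alpha+\varepsilon}(p_k,k)\le2v_k$. ∎

The constants in Lemmas 7 and 8 do not depend on the parameter $\ell$ used below.

## 6 Paying for Facilities Along the Hierarchy

With $O'$ and the guides fixed, we now draw the hierarchy and the groups of Definition 3 for some $\ell\ge\ell_1$. The *parts* of our policy are the groups and the singletons of the irregular clients. The home of an irregular client $k$ is the cluster of level $j_k+\ell_0+\ell$ that contains its guide $p_k$.

Let $j^-$ and $j^+$ be the smallest and the largest of the numbers $j_k$ and $\lfloor\log_4d(u,v)\rfloor$ for $u\ne v$. We keep only the levels from $j^--2\ell^2$ to $j^++2\ell^2$. For constant $\ell$, this is a rooted tree of polynomial size.

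**Definition 4 (Lists).** *A list assignment gives each cluster $C$ a set $S_C$ of facilities. Its charge is $\sum_Cg(S_C\setminus S_{\operatorname{parent}(C)})$, where the list of the root's parent is taken to be empty.*

A facility is charged once for each connected component of the clusters that list it. The charge is therefore at least the opening cost of all listed facilities. Each part will use only the list of its home.

**Lemma 9.** *There is a number $s=s(\varepsilon,\Delta,\ell)$ such that every outcome admits a list assignment with lists of size at most $s$ and the following properties.*

*(a) The list of the home of a group contains $o(D)$ for every block $D$ of the group that meets $O$.*

*(b) The list of the home of an irregular client $k$ contains a facility $e_k$ with $c_{e_k}\le\max\{c_{p_k},c_{q_k}\}$ that lies within $\varepsilon r_k$ of $p_k$ or of $q_k$.*

*The expected charge is at most $g(O)+C_0\gamma^{\ell/2}$, where the constant $C_0$ does not depend on $\ell$.*

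*Proof.* Let $\hat O=O\cup O'$. For $e\in\hat O$ and a level $j$, call $(e,j)$ *critical* if

1. $e$ is the cheapest facility of $\hat O$ in its cluster of level $j-2\ell_0$,
2. $B(e,4^j)$ contains a cheaper facility of $\hat O$, and
3. $B(e,4^j)$ does not lie in one cluster of level $j+\ell$.

For each critical pair, place a *copy* of $e$ in every cluster of level $j$ that meets $B(e,4^j)$. By Lemma 2(a) and condition 1, each pair creates a constant number of copies, and each cluster receives a constant number.

The list $S_C$ is formed from $C$ and its descendants at most $\ell^2$ levels below. For each such cluster $D$ it contains, as far as they exist:

- the facility $o(D)$;
- all copies placed in $D$;
- the cheapest copy placed in $D$ or in any descendant of $D$.

These lists have bounded size, and (a) holds.

*The charge.* Break ties between copies in a fixed way. Going up the tree, a facility or copy that stops being the cheapest never becomes the cheapest again. Hence each facility of $O$ and each copy is listed along a single path. The charge is thus at most $g(O)$ plus the opening costs of all copies.

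Fix $e\in\hat O$. It is never critical if it is the cheapest facility of $\hat O$ or shares its location with a cheaper one. Otherwise let $i$ be the smallest level at which condition 2 holds. For $j=i+t$ with $t\ge0$, condition 1 requires that $B(e,4^i)$ does not lie in one cluster of level $j-2\ell_0$. By Lemma 2(b), the pair $(e,j)$ is critical with probability at most

$$\min\{\gamma^{t-2\ell_0},\gamma^\ell\}\le\gamma^{\ell/2+t/2-\ell_0}.$$

Now sum over $t$, and recall that $g(\hat O)$ is at most a constant. This gives the bound on the expected charge.

*Proof of (b).* Write $p=p_k$ and $q=q_k$, and let $C$ be the home of $k$. Since $\ell+2\ell_0\le\ell^2$, the list $S_C$ takes into account all descendants of $C$ down to level $j_k-\ell_0$.

If $q\in C$, take $e_k=o(D)$ for the cluster $D$ of level $j_k-\ell_0$ that contains $q$.

If $q\notin C$, let $j$ be minimal with $4^j\ge2d(p,q)$. Then $d(p,q)>4^j/8$. Also $j\le j_k+\ell_0$, by (4) and $2d(p,q)\le Rr_k$. Let $p'$ and $q'$ be the cheapest facilities of $\hat O$ in the clusters of level $j-2\ell_0$ that contain $p$ and $q$. These clusters have diameter at most $\min\{4^j/8,\ \varepsilon r_k\}$. Hence $p'\ne q'$, and the points $p,q,p',q'$ have pairwise distances at most $4^j$.

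Let $e$ be the later of $p'$ and $q'$ in the price order. Conditions 1 and 2 hold for $(e,j)$. Condition 3 holds because $p$ and $q$ are still separated on level $j_k+\ell_0+\ell\ge j+\ell$. So a copy of $e$ is placed in the cluster of level $j$ that contains $p$. Moreover, $c_e\le\max\{c_p,c_q\}$, and $e$ lies within $\varepsilon r_k$ of $p$ or of $q$.

If $j\ge j_k-\ell_0$, take $e_k=e$. Otherwise let $e_k$ be the cheapest copy placed in or below the cluster of level $j_k-\ell_0$ that contains $p$. Its price is at most $c_e$, and its distance from $p$ is at most $7\cdot4^{j_k-\ell_0}\le\varepsilon r_k$. ∎

We now fix $\ell$ to be a constant so large that

$$C_0\gamma^{\ell/2}\le\varepsilon,\qquad\eta(\ell)\sum_k\big(\operatorname{ex}_{\alpha+\varepsilon}(p_k,k)+\operatorname{ex}_\alpha(q_k,k)\big)\le\varepsilon.\tag{6}$$

This is possible by Lemmas 7 and 8. Put $L=6\cdot4^{\ell^2}$. For stocks $x^G$ of the parts, write

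$$V=\max_{b\in\mathcal B_1}\sum_GQ(x^G,b|_G).$$

**Corollary 1.** *For the lists of Lemma 9 there are stocks $x^G$, each supported on the list of the home of $G$, such that*

$$\mathbb E\Big[\text{charge}+\sum_Gc^Tx^G+V\Big]\le z^*+O(\varepsilon).$$

*In every outcome $V$ is finite, and every facility used by a part lies within $Lr_k$ of each client $k$ of that part.*

*Proof.* For the groups, apply Lemma 6 to $\bar x$. Give each irregular client $k$ a stock of $H_k$ at $e_k$. The distance bound follows from Lemma 2(a) for the groups, and from $d(e_k,k)\le(K+2\varepsilon)r_k$ for the singletons.

By Lemma 9(b),

$$\operatorname{ex}_{\alpha+2\varepsilon}(e_k,k)\le\operatorname{ex}_{\alpha+\varepsilon}(p_k,k)+\operatorname{ex}_\alpha(q_k,k).$$

Let $Y$ be the sum of the left-hand sides over the irregular clients. The right-hand sides do not depend on the hierarchy, so (6) gives $\mathbb E[Y]\le\varepsilon$.

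Split $b\in\mathcal B_1$ into its regular part $b'$ and its irregular part $b''$. Storage and transportation for the irregular clients cost at most

$$Y+(\alpha+2\varepsilon)r^Tb''\le Y+\theta\,r^Tb''+14\varepsilon.$$

Let $b^+$ be the vector that Lemma 6(b) provides for $b'$. Storage and transportation for the groups cost at most $c^T\bar x+Q(\bar x,b^+)+O(\varepsilon)$. Since $r^Tb''\le1+\varepsilon-r^Tb^+$, inequality (5) yields

$$Q(\bar x,b^+)+\theta\,r^Tb''\le T+\varepsilon.$$

This holds for every scenario, so $\sum_Gc^Tx^G+V\le c^T\bar x+T+Y+O(\varepsilon)$. The claim follows from Lemmas 4 and 9 and from (6). ∎

## 7 Choosing the Best Combination

It remains to optimize the lists and the stocks. The parts are still coupled by the common budget. For $t\in[0,1]$, let $\mathcal B^G_t$ be the set of vectors in $\mathcal B_t$ supported on $G$. Define the *profile* of $G$ by

$$P_G(t)=\max\{Q(x^G,b)\mid b\in\mathcal B_t^G\}.$$

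Then $V=\max\{\sum_GP_G(t_G)\mid t_G\ge0,\ \sum_Gt_G\le1\}$.

For the stocks of Corollary 1, each profile is nondecreasing and $L$-Lipschitz with $P_G(0)=0$. To see the Lipschitz bound, serve a scaled-down scenario optimally and ship the remainder from any unused stock of the part.

Profiles need not be concave, so a single Lagrange multiplier does not determine $V$. We therefore treat large and small shares of the budget separately. Let $\delta=\varepsilon/L$ and $\Theta=\{0,\delta,2\delta,\dots,L\}$, and let $\mathcal T$ be the set of multiples of $\delta^2$ in $(\delta,1]$.

**Definition 5 (Certificates).** *A certificate of $P_G$ consists of numbers $\lambda_G(\vartheta)\in\frac\delta m\mathbb Z$ and $\nu_G(t,\vartheta)\in\delta^2\mathbb Z$ of absolute value at most $L+1$ such that, for all $\vartheta\in\Theta$,*

$$\begin{aligned}P_G(t)&\le\lambda_G(\vartheta)+\vartheta t&&\text{for }t\in[0,\delta],\\ P_G(t)&\le\lambda_G(\vartheta)+\nu_G(t,\vartheta)&&\text{for }t\in\mathcal T.\end{aligned}\tag{7}$$

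*Given certificates for all parts, let*

$$\Psi=\max_{I,(t_G)}\ \min_{\vartheta\in\Theta}\Big[\sum_G\lambda_G(\vartheta)+\sum_{G\in I}\nu_G(t_G,\vartheta)+\vartheta\Big(1+\delta-\sum_{G\in I}t_G\Big)\Big].$$

*The maximum ranges over all sets $I$ of parts and all values $t_G\in\mathcal T$, $G\in I$, with sum at most $1+\delta$.*

**Lemma 10.** *We always have $V\le\Psi$. For the stocks of Corollary 1 there are certificates with $\Psi\le V+O(\varepsilon)$.*

*Proof.* Given shares $t_G$ with sum at most $1$, let $I=\{G\mid t_G>\delta\}$ and round the shares in $I$ up to $\mathcal T$. Since $|I|\le1/\delta$, this adds at most $\delta$. Summing (7) shows $V\le\Psi$.

For the second claim, choose first $\lambda_G$ and then $\nu_G$ as small as possible. Fix $I$ and its shares, and put $\bar t=1+\delta-\sum_{G\in I}t_G$. There are at most $m$ parts, and $|I|\le2/\delta$. So the bracket in the definition of $\Psi$ is at most $\sum_{G\in I}P_G(t_G)+F(\vartheta)+3\delta$, where

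$$F(\vartheta)=\vartheta\bar t+\sum_{G\notin I}\max_{0\le t\le\delta}\big(P_G(t)-\vartheta t\big).$$

By the Lipschitz bound, $F$ attains its minimum over $\vartheta\ge0$ in $[0,L]$. Rounding the minimizer up to $\Theta$ adds at most $2\delta$.

Let $\hat P_G$ be the concave envelope of $P_G$ on $[0,\delta]$. By Lagrangian duality, the minimum of $F$ equals the maximum of $\sum_{G\notin I}\hat P_G(t_G)$ over shares in $[0,\delta]$ with sum at most $\bar t$.

Suppose two shares of a maximizer have $\hat P_G(t_G)>P_G(t_G)$. Both envelopes are affine around these shares. We can therefore shift budget between them, without decreasing the sum, until equality holds for one of them. So we may assume that at most one such share exists, and setting it to zero loses at most $L\delta$.

Together with the shares in $I$, we now have shares with sum at most $1+\delta$. Reducing the sum to at most $1$ loses at most another $L\delta$. Hence $\Psi\le V+5\delta+2L\delta$. ∎

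The value $\Psi$ depends only on the sums $\sum_G\lambda_G(\vartheta)$ and on the number of parts that use each of the constantly many tables $\nu$. We call these data the *summary* of the certificates. Summaries are additive and take polynomially many values. Since $|I|\le2/\delta$, the value $\Psi$ can be computed from the summary by enumeration.

*Proof of Theorem 1.* For a part $G$, a list $S$ and numbers $(\lambda,\nu)$ as in Definition 5, let $\mathrm{LP}(G,S,\lambda,\nu)$ be the least value of $c^Tx^G$ over stocks supported on $S$ that satisfy (7). It is $\infty$ if there is no such stock. Since $Q(x^G,\cdot)$ is convex, it suffices to introduce one transportation plan for each vertex of the polytopes $\mathcal B^G_t$, $t\in\mathcal T\cup\{\delta\}$. For a vertex $b$ of $\mathcal B^G_\delta$, the first line of (7) becomes $Q(x^G,b)\le\lambda(\vartheta)+\vartheta r^Tb$. This is a linear program of the kind used in GPA [13], and it has constant size.

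Over all lists of size at most $s$ and all certificates, we minimize

$$\text{charge}+\sum_G\mathrm{LP}\big(G,S_{\operatorname{home}(G)},\lambda_G,\nu_G\big)+\Psi.\tag{8}$$

This is done by dynamic programming on the tree. A state consists of a cluster $C$, its list, and the summary of the parts whose homes lie in the subtree of $C$. Its value is the least possible sum of the LP values of these parts and the charges of the proper descendants of $C$.

We add the children of $C$ and the parts with home $C$ one at a time. For a child we enumerate its list and its summary, and for a part we enumerate its certificate. At the root we add the opening cost of its list and $\Psi$. There are at most $(n+1)^s$ lists and polynomially many certificates and summaries, so the running time is polynomial.

By Lemma 10, every finite value $z$ of (8) comes with a local policy of width $s$ and cost at most $z$ for the reduced instance. By (3), it yields a policy for the original instance with the valid bound $\hat z=\sigma(z+\varepsilon)$. This is true for every scaling that was not discarded and every $\alpha$ for which the program of Lemma 8 is feasible. We return the policy with the smallest bound, measured in the original units.

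For the scaling and the value $\alpha$ analysed above, Corollary 1 and Lemma 10 give $\mathbb E[z]\le z^*+O(\varepsilon)$. Since $1/2\le z^*\le1$, we obtain $\mathbb E[\hat z]\le(1+O(\varepsilon))z^*$. Dividing $\varepsilon$ by an absolute constant completes the proof. ∎

## 8 Conclusion

In metrics of fixed doubling dimension, the robust Transportation Location Problem with opening costs, unbounded stock and a budget of uncertainty has a randomized polynomial-time approximation scheme. The guarantee holds for every budget, including the range $\Gamma\approx\sqrt m$ in which earlier polyhedral approximations are weakest.

The result also shows how little adaptivity is needed. Stock has to be pooled only within groups that are fixed in the first stage, and each group needs only a constant number of facilities. In this setting, adding separately computed solutions is nearly optimal, provided that the polytopes follow the geometry of the instance and that the budget is shared between them.

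The scheme is a theoretical result. The degree of its running time grows very quickly with $1/\varepsilon$ and $\Delta$, and we have not tested it numerically. Our proof does not cover upper bounds on the stock, since it moves stock to cheaper facilities. Nor does it cover planar networks of unbounded doubling dimension. We leave both cases open, as well as the question whether the degree of the running time can be made independent of $\varepsilon$.
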